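# Mean-Field ResNets with Bounded Weights: When Does Depth Remove Spurious Local Minima?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field ResNet of Lu, Ma, Lu, Lu and Ying, every local minimizer of the loss is global, provided that the weights are free to grow. We ask what happens when the weights are confined to a ball and only the depth may grow. For clipped ReLU blocks with $d$ channels and $N$ samples, we locate the threshold in $d$ up to a factor of two. If $d\ge 2N+1$, then **beyond an explicit depth every local minimizer has zero loss**. This depth is finite for all distinct nonzero inputs, and it is $O(N\log N)$ for bounded data with well-conditioned, linearly independent inputs. If $2\le d<N$, then **no depth suffices**: there are fixed inputs and bounded, realizable labels for which a local minimizer is worse than the zero predictor. The positive result is out of reach of first-order arguments, since non-optimal stationary points exist at every width. Its proof stores the activations of the network in unused channels. Storage costs a log-determinant, while reading from it yields a saving that is linear in the depth.

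**Keywords.** Mean-field analysis, residual networks, loss landscape, optimal control

## 1 Introduction

Lu, Ma, Lu, Lu and Ying [18] describe a very deep residual network by a distribution $\rho$ of residual blocks,
$$\dot X(t)=\int_\Omega f(X(t),\theta)\,\rho_t(d\theta).$$
They show that a distribution with positive loss admits a descent direction, and they attribute this benign landscape to overparameterization from depth.

Their model is introduced with a compact weight set $\Omega$. The descent direction, however, is obtained by approximating an arbitrary vector field by an average of blocks. Averages over a compact set are bounded, so this step needs weights outside $\Omega$. In effect, a network is improved by being given more capacity than it had.

For two-layer networks the distinction does not matter, because the loss is convex in $\rho$ for every $\Omega$ [2]. For deep networks it leaves the role of depth undecided, and suggests the following question.

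> *Keep the weights in a fixed ball, and make the network much deeper than is needed to fit the data. Is every local minimizer global?*

A very deep network with positive loss is wasting its depth. The issue is whether a *small* change of the network can recover some of the waste. We show that this depends on how the number $d$ of channels, that is, the dimension of $X$, compares with the number $N$ of samples.

### 1.1 Contribution

We work with ReLU blocks that have a trainable clipping level.

- For $d\ge 2N+1$, every local minimizer has zero loss once the depth exceeds an explicit bound (Theorem 3.4). Nothing is assumed about the support, the features or the loss of the minimizer. To our knowledge, this is the first such theorem for a nonlinear deep ResNet under a norm constraint on the weights.
- For $2\le d<N$, no such bound exists (Theorem 4.1). For $d=2$, every data set with a nonzero label has spurious local minimizers at arbitrarily large depths (Proposition 4.2).
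- For every $d\ge2$ and every large depth, there are non-optimal networks with no descent direction in the sense of [18] (Proposition 2.3). We introduce a second-order variation that detects them.

### 1.2 Related Work

**Mean-Field ResNets.** Ding, Chen, Li and Wright [11] prove that local minimizers are global when the blocks range over all of Euclidean space. Barboni, Peyré and Vialard [4, 5] prove local Polyak–Łojasiewicz inequalities and deduce convergence from a small initial loss; see [6] for transformers. These arguments, like that of Bartlett, Evans and Long [7], show that a gradient does not vanish. That is not enough on the boundary of a constraint set, where all the networks studied below lie.

**Landscape of Finite Networks.** Without constraints, a layer of width about $N$ gives a benign landscape [19, 20]. Local minima of ResNets are compared with linear predictors in [16, 22], and spurious minima for piecewise affine activations are studied in [10, 17]. As in [17], the minimizer of Theorem 4.1 sits on kinks of the activation. Here it remains a local minimizer although any new neuron may be inserted at any depth.

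**Unused Directions.** Improving a point by moving into an unused direction is the principle behind low-rank semidefinite programming [8, 15]. Haeffele and Vidal [13] apply it to regularized sums of *parallel* subnetworks. Jacot et al. [14] rewrite regularized deep networks in terms of Gram matrices of activations. A ResNet is serial, and our proof does not pass through a convex relaxation. Its estimate of the storage cost is a continuous form of the elliptical potential lemma from linear bandits [1].

### 1.3 Notations and Preliminaries

**Configurations.** A configuration is a matrix $X\in\mathbb R^{d\times N}$ with columns $X_i$. It is *$(R,\Delta)$-regular* if $|X_i|\le R$ and the points $0,X_1,\dots,X_N$ are at mutual distances at least $\Delta>0$. In particular $\Delta\le R$. For $d\ge2$, the regular configurations form a connected open set, since their complement is a finite union of subspaces of codimension $d$.

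**Nonsmooth Maximum Principle.** We use the following case of Clarke's maximum principle [21, Theorem 6.2.1]. Consider $\dot x=F(t,x,v)$ on $[0,T]$, with fixed initial state, free final state, and measurable controls in a compact subset of a Euclidean space. Let $F$ be measurable in $t$, continuous in $(x,v)$ and uniformly Lipschitz in $x$, and let $\ell$ be $C^1$. Suppose that $(x,v)$ minimizes $\ell(x(T))$ among processes whose state is close to $x$ in $W^{1,1}$.

Then there is an absolutely continuous $p$ with $p(T)=-\nabla\ell(x(T))$ such that, for almost every $t$:

- $v(t)$ maximizes $p(t)\cdot F(t,x(t),\cdot)$;
- $-\dot p(t)$ lies in the Clarke generalized gradient of $p(t)\cdot F(t,\cdot,v(t))$ at $x(t)$.

## 2 The Bounded Model

### 2.1 A Continuous Model with Bounded Weights

A block has parameters $\theta=(u,a,c)\in\mathbb R^d\times\mathbb R^d\times[0,\infty)$ and acts by
$$f(x,\theta)=u\,\sigma(a\cdot x,c),\qquad \sigma(s,c)=\min\{\max\{s,0\},c\}.$$
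The weight set is the ball $\Omega=\{\theta:|\theta|^2\le2\}$.

A *network of depth $T$* is a measure $\rho=\rho_t(d\theta)\,dt$ on $\Omega\times[0,T]$, where each $\rho_t$ is a probability measure. We write $\mathcal P_T$ for the set of these networks. We equip it with the distance $W_2$, computed after rescaling to probability measures on $\Omega\times[0,1]$. It is convex and compact.

Given inputs $x_i\in\mathbb R^d$, labels $y_i\in\mathbb R$ and a fixed unit readout $w$, set
$$\dot X_i=\int f(X_i,\theta)\,d\rho_t,\quad X_i(0)=x_i,\qquad \hat y_i=w\cdot X_i(T),\qquad E(\rho)=\frac1{2N}|\hat y-y|^2. \tag{2.1}$$

**Assumption 1.** The inputs form an $(R,\Delta)$-regular configuration, and $|y_i|\le R$.

Two constants occur throughout:
$$M=4N(1+R),\qquad K=\frac{16N^3(1+R)}{\Delta}.$$

**Remark.** The activation is the parameterized clipping of [9]. It combines two properties that appear in the proofs of [18]: the block is bounded, and it is positively 2-homogeneous in $\theta$. Like the ReLU, it is only Lipschitz. By homogeneity, (2.1) is the model of [18] on the depth interval $[0,1]$, with weights in the ball of radius $\sqrt{2T}$.

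We take the depth marginal to be uniform, as in [5, 11]; a density in $t$ can be removed by a change of variable. The fixed first layer of [18] is absorbed into the inputs, which may therefore span a subspace of small dimension.

**Lemma 2.1** (Well-posedness). *Equation (2.1) has a unique solution, and $\rho\mapsto X$ is continuous for the uniform norm. Moreover $|\dot X_i|\le\min\{1,|X_i|\}$, and $X(t)$ is $(R+t,e^{-t}\Delta)$-regular.*

*Proof.* On $\Omega$ we have $|u|\,|(a,c)|\le1$. Thus the vector field is bounded by 1, is 1-Lipschitz and vanishes at the origin. This gives everything except continuity.

If $\rho^n\to\rho$, then $\int_{\Omega\times[0,t]}f(X_i(\tau),\theta)\,d(\rho^n-\rho)\to0$ for each $t$. These functions of $t$ are 2-Lipschitz, so the convergence is uniform. Gronwall's inequality concludes the proof. ∎

It is convenient to build networks from unnormalized pieces. A *program* is a measurable family $(\nu_t)$ of finite measures on blocks of arbitrary size, indexed by a bounded interval. It acts on configurations as in (2.1), and its *cost* is $\iint\frac12|\theta|^2\,d\nu_t\,dt$.

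To *normalize* a program, replace each nonzero $\theta$ by $\sqrt2\,\theta/|\theta|$, multiply its mass by $|\theta|^2/2$, and use the accumulated cost as the new depth variable. By homogeneity, the result is a network with the same input–output map, whose depth equals the cost. After balancing $u$ against $(a,c)$, a term $v\,\sigma(a\cdot x,c)$ in the vector field costs $|v|\,|(a,c)|$ per unit time.

**Lemma 2.2** (Steering).

1. *Let $X$ be $(R,\Delta)$-regular, and let the columns of $X'$ and $X''$ be within $1/K$ of those of $X$. A program of cost at most $K\max_i|X_i''-X_i'|$ moves $X'$ to $X''$ along the straight segment.*
2. *Let $e$ be a unit vector and $\gamma>0$. Multiplying the $e$-coordinates of all samples by $\gamma$ costs at most $2(1+L)|\log\gamma|$, if these coordinates stay in $[-L,L]$.*

*Proof.* (1) We choose a projection by Bang's argument [3]. Take one unit vector $n_k$ along each difference of two of the points $0,X_1,\dots,X_N$. There are at most $N^2$ of them. Choose their signs so that $v=\sum_k n_k$ has maximal norm. Then $|v-2n_k|\le|v|$, so $n_k\cdot v\ge1$. Hence $a=v/|v|$ satisfies $a\cdot n_k\ge N^{-2}$.

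Put $h=\Delta/(2N^2)$. For any configuration $Y$ on the segment, the numbers $0$ and $s_i=a\cdot Y_i$ are $h$-separated, and $|s_i|+h\le2R$. With $a_i=\operatorname{sign}(s_i)\,a$, the hat function
$$\psi_i(x)=\frac{2\sigma(a_i\cdot x,|s_i|)-\sigma(a_i\cdot x,|s_i|-h)-\sigma(a_i\cdot x,|s_i|+h)}{h}$$
equals 1 at $Y_i$ and 0 at every other $Y_j$. Run the field $\sum_i(X_i''-X_i')\psi_i$ for unit time, with $Y$ the current point of the segment. Its cost is at most $4N(1+2R)h^{-1}\max_i|X''_i-X'_i|$, which gives the bound.

(2) Run the field $\pm e\,[\sigma(e\cdot x,L)-\sigma(-e\cdot x,L)]$ for time $|\log\gamma|$. ∎

It follows that a network can follow any polygonal path of regular configurations. In particular, for $d\ge2$ we have $\min_{\mathcal P_T}E=0$ for all large $T$.

### 2.2 Unused Channels Behave Like a Cache

We first show why descent directions cannot answer our question. Let $\phi(z)=z/\sqrt{1+z^2}$. If $|x|=z$, then
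$$\sigma(a\cdot x,c)\le\frac{|a|z+z^2c}{1+z^2}\le\phi(z)\,|(a,c)|, \tag{2.2}$$
because the middle term is a convex combination of $|a|z$ and $c$.

Let $\dot z^*=-\phi(z^*)$ with $z^*(0)=1$. Let $\rho^*_t$ be the Dirac mass at
$$u=-w,\qquad a=\frac{w}{\sqrt{1+z^*(t)^2}},\qquad c=\phi(z^*(t)). \tag{2.3}$$
This network moves the input $w$ along $z^*(t)w$ and fixes $w^\perp$ pointwise. Write $z_*=z^*(T)$, and note that $z_*\ge e^{-T}$.

**Proposition 2.3.** *Let $N=1$, $x_1=w$ and $y_1=-1$. For all $d$ and $T$ we have $E(\rho^*)>1/2$, and every $\nu\in\mathcal P_T$ satisfies*
$$E(\rho^*+\lambda(\nu-\rho^*))\ge E(\rho^*)-O(\lambda^2)\qquad(\lambda\downarrow0).$$

*Proof.* We have $E(\rho^*)=(1+z_*)^2/2$. By (2.2), every network satisfies $|X_1(T)|\ge z_*$. For the mixture, Gronwall's inequality gives $X_1(T)=z_*w+O(\lambda)$. Hence $w\cdot X_1(T)\ge z_*-O(\lambda^2)$. ∎

The intuition for what follows is this. Suppose that a network leaves some channels unused. By Pythagoras, a block can write into such a channel with amplitude $\sqrt\delta$ at a cost of order $\delta$. A later block can read it with amplitude $\sqrt\delta$ at a similar cost. If the stored signal reproduces its activation, the later block can shrink its original input weights by a fraction $\delta$.

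A signal is written once and can be read many times, and on $N$ samples there are only $N$ independent signals. In a sufficiently deep network the savings should therefore exceed the expense.

## 3 Landscape Analysis of Wide Networks

In this section $\rho\in\mathcal P_T$ is a local minimizer with $E(\rho)>0$, and $X$ is its trajectory. Our goal is an upper bound on $T$. Define the activation vector $\alpha=\alpha(\theta,t)\in\mathbb R^N$ and its Gram matrix by
$$\alpha_i=\sigma(a\cdot X_i(t),c),\qquad A(t)=\int_0^t\!\!\int\alpha\alpha^\top\,d\rho_\tau\,d\tau .$$

### 3.1 First-Order Conditions via the Adjoint Equation

The first step shows that $\rho$ uses at most $N+1$ channels, however deep it is.

**Lemma 3.1.** *Let $V=\operatorname{span}(w,X_1(T),\dots,X_N(T))$. Then $X_i(t)\in V$ for all $i$ and $t$. Moreover, $\rho$-almost every block satisfies*
$$u,a\in V,\qquad |u|^2=|a|^2+c^2=1 .$$

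*Proof.* Consider controls $(\chi,\theta)\in\{0,1\}\times\Omega$. The value $\chi=0$ selects the layer $\rho_t$, and $\chi=1$ selects the single block $\theta$. Add a state variable with derivative $\chi$. Processes that are $W^{1,1}$-close to the one with $\chi\equiv0$ then give networks close to $\rho$, so the maximum principle applies. The costate of the added variable vanishes.

We obtain $P(t)=(p_1,\dots,p_N)$ with $p_i(T)=(y_i-\hat y_i)w/N$. For almost every $t$, the measure $\rho_t$ is concentrated on the maximizers in $\Omega$ of
$$H_t(\theta)=u\cdot P(t)\,\alpha(\theta,t).$$
Since $\sigma(\cdot,c)$ is 1-Lipschitz, the adjoint inclusion gives, for every vector $e$,
$$|\dot p_i\cdot e|\le|p_i|\int|u|\,|a\cdot e|\,d\rho_t. \tag{3.1}$$

In particular $|\dot p_i|\le|p_i|$, so $P(t)$ never vanishes. By the hat functions of Lemma 2.2, some sum of blocks takes the value $p_i$ at each $X_i(t)$. Therefore $\lambda(t)=\max_\Omega H_t$ is positive. It is continuous, and hence bounded away from zero on $[0,T]$.

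By homogeneity, $H_t(\theta)\le\lambda|u|\,|(a,c)|$ for blocks of every size. A maximizer in $\Omega$ therefore satisfies
$$|u|=|(a,c)|=1,\qquad u=P\alpha/\lambda.$$
For such a block and every real $\tau$,
$$\lambda-|\tau|\sum_i|p_i|\,|X_i\cdot e|\le H_t(u,a-\tau e,c)\le\lambda\,|(a-\tau e,c)| .$$
Letting $\tau\to0$ from both sides yields $\lambda|a\cdot e|\le\sum_i|p_i|\,|X_i\cdot e|$. Thus, for a constant $C$ depending on $\rho$,
$$|u\cdot e|\le C|P^\top e|,\qquad|a\cdot e|\le C|X^\top e|\qquad\rho\text{-a.e.} \tag{3.2}$$

Now let $e\perp V$ and $m(t)=|X^\top e|+|P^\top e|$. Equations (2.1), (3.1) and (3.2) give $|\dot m|\le C'm$. Since $m(T)=0$, we have $m\equiv0$. By (3.2), $u\cdot e=a\cdot e=0$ almost everywhere. ∎

A *variation* of $\rho$ is a family of programs, indexed by $\delta\downarrow0$, obtained in two steps:

- each block $\theta$ at depth $t$ is replaced by a block $\theta^\delta(\theta,t)$, with $\theta^\delta\to\theta$ uniformly;
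- programs whose total cost tends to zero are inserted at finitely many fixed depths.

**Lemma 3.2.** *No variation has cost less than $T$ and loss at most $E(\rho)$ for all small $\delta$.*

*Proof.* Any program with these two properties can be completed to a network in $\mathcal P_T$ with loss strictly below $E(\rho)$. First normalize it. Then use part of the remaining depth to move the outputs slightly toward the labels, by Lemma 2.2(1). Fill the rest with zero blocks.

Since $|\theta|^2=2$ holds $\rho$-almost everywhere, the completions of a variation converge to $\rho$. This contradicts local minimality. ∎

The next lemma bounds the activations independently of $T$. Its proof uses the rescaling that underlies the balancing of homogeneous networks [12].

**Lemma 3.3.** *We have $\int c^2\,d\rho\le M$. Consequently $\operatorname{tr}A(T)\le NM$, and*
$$\int_s^t\!\!\int|a|^2\,d\rho_\tau\,d\tau\ge t-s-M\qquad(0\le s\le t\le T).$$

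*Proof.* First multiply the inputs by $1-\delta$. By Lemma 2.2(2), applied to an orthonormal basis of their span, this costs at most $2N(1+R)\delta+O(\delta^2)$.

Next replace each block by $((1-\delta)u,\;a/(1-\delta),\;c)$. The trajectory becomes $(1-\delta)X(t)$. Since $|u|^2-|a|^2=c^2$, the cost changes by $-\delta\int c^2d\rho+O(\delta^2)$.

The output is now $(1-\delta)\hat y$. If $|\hat y|>|y|$, then $\hat y\cdot(\hat y-y)>0$, so the loss has decreased for small $\delta$. Otherwise $|\hat y_i|\le\sqrt NR$ for all $i$. In that case we restore the output by rescaling the $w$-coordinate, at cost at most $2(1+\sqrt NR)\delta+O(\delta^2)$.

The inserted pieces cost at most $M\delta+O(\delta^2)$ in total, so Lemma 3.2 gives $\int c^2d\rho\le M$. The consequences follow from $0\le\alpha_i\le c$ and $|a|^2=1-c^2$. ∎

### 3.2 Every Local Minimizer Is Global at Large Depth

**Theorem 3.4.** *Suppose that Assumption 1 holds and $d\ge2N+1$. Let $\rho\in\mathcal P_T$ be a local minimizer with $E(\rho)>0$.*

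**(a)** *In all cases,*
$$T<(9N)^{N+1}(M+2\log K).$$

**(b)** *If the projections of the inputs onto $w^\perp$ are linearly independent, and their matrix has least singular value $\kappa$, then*
$$T\le\frac54M+\frac N2\log\Big(1+\frac{2M}{\kappa^2}\Big).$$

**(c)** *If $\rho$ minimizes $E$ on the $W_2$-ball of radius $r\le1$ about $\rho$, then*
$$T\le M+2+N\log\Big(1+\frac{72MK^2}{r^2}\Big).$$

Thus every local minimizer has zero loss beyond the depth in (a) or (b). Part (c) says that, for arbitrary inputs, the radius on which a spurious minimizer can be minimal decays like $e^{-T/(2N)}$.

*Proof.* By Lemma 3.1, $V^\perp$ contains a subspace $V'$ of dimension $N$. We identify $V'$ with $\mathbb R^N$ and use it as the cache. Neither the original blocks nor the readout can see it.

**Lemma 3.5** (Cache). *Let $0\le s<t\le T$, and let $Z_s\in\mathbb R^{N\times N}$ be invertible. Set*
$$G(\tau)=Z_s^\top Z_s+2\big(A(\tau)-A(s)\big),\qquad J=\frac12\log\frac{\det G(t)}{\det G(s)} .$$
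*There are a bounded function $g(\theta,\tau)\in V'$ with $\int_s^t\!\int|g|^2d\rho_\tau d\tau=J$ and a path $Z(\tau)$ with $Z(s)=Z_s$ such that, for $0<\delta\le1$, the blocks*
$$\theta^\delta=\big(u+\sqrt\delta\,g,\ \ (1-\delta)a+\sqrt\delta\,g,\ \ c\big) \tag{3.3}$$
*have $X+\sqrt\delta\,Z$ as an exact trajectory on $[s,t]$. This replacement changes the cost by at most*
$$\delta J-\Big(\delta-\frac{\delta^2}2\Big)(t-s-M). \tag{3.4}$$

*Proof of Lemma 3.5.* Let $Z$ solve the linear equation $\dot Z=ZG^{-1}\dot A$, and put $g=ZG^{-1}\alpha$. Both $Z^\top Z$ and $G$ solve
$$\dot S=\dot AG^{-1}S+SG^{-1}\dot A$$
with the same value at $s$, so they coincide. Hence
$$Z^\top g=\alpha,\qquad \dot Z=\int g\,\alpha^\top d\rho_\tau,\qquad\int|g|^2d\rho_\tau=\operatorname{tr}(G^{-1}\dot A)=\frac12\frac{d}{d\tau}\log\det G .$$

At the point $X_i+\sqrt\delta Z_i$, the block (3.3) has pre-activation
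$$(1-\delta)\,a\cdot X_i+\delta\,\alpha_i .$$
This number lies between $a\cdot X_i$ and $\alpha_i$. The monotone function $\sigma(\cdot,c)$ equals $\alpha_i$ at both of these points, so the activation is still $\alpha_i$. The velocity is therefore
$$\int(u+\sqrt\delta g)\,\alpha_i\,d\rho_\tau=\dot X_i+\sqrt\delta\dot Z_i.$$

Finally, $g$ is orthogonal to $u$ and $a$, so
$$\tfrac12|\theta^\delta|^2=1+\delta|g|^2-(\delta-\delta^2/2)|a|^2. \tag{3.5}$$
Integrating and applying Lemma 3.3 gives (3.4). ∎

If $Z_s^\top Z_s\succeq\epsilon I$, then $\operatorname{tr}A(T)\le NM$ and the arithmetic–geometric mean inequality give
$$J\le\frac N2\log\Big(1+\frac{2M}\epsilon\Big). \tag{3.6}$$
It remains to initialize the cache. The three parts of the theorem do this in three different ways.

**Proof of (b): initialization by a rotation.** Let $U\subset V$ be the span of the projected inputs $x_i^\perp$, and let $\iota:U\to V'$ be an isometry. Let $Z_0$ have columns $\iota x_i^\perp$, so that $Z_0^\top Z_0\succeq\kappa^2I$. Define an orthogonal map $O_\delta$ by
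$$O_\delta v=\frac{v+\sqrt\delta\,\iota v}{\sqrt{1+\delta}},\qquad O_\delta\,\iota v=\frac{\iota v-\sqrt\delta\,v}{\sqrt{1+\delta}}\qquad(v\in U),$$
and by the identity on $(U\oplus V')^\perp$. It fixes $w$ and tends to the identity as $\delta\to0$.

First multiply the $U$-components of the inputs by $\sqrt{1+\delta}$. This costs at most $M\delta/4+O(\delta^2)$ and produces the configuration $O_\delta^\top(X(0)+\sqrt\delta Z_0)$.

Then run the blocks (3.3) on $[0,T]$, with both weight vectors multiplied by $O_\delta^\top$. The trajectory is $O_\delta^\top(X+\sqrt\delta Z)$, so the output is $\hat y$. Lemma 3.2 and (3.4) give $T-M\le J+M/4$. Now apply (3.6) with $\epsilon=\kappa^2$.

**Proof of (c): initialization by new blocks.** Put $\delta=r^2/36$ and $Z_0=(\sqrt\delta/K)I$. By Lemma 2.2(1), moving $X(0)$ to $X(0)+\sqrt\delta Z_0$ costs at most $\delta$. Then run (3.3) on $[0,T]$. The output is $\hat y$.

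Suppose that $T>M+2+2J$. By (3.4), the total cost is less than $T$. Complete the program as in Lemma 3.2 to a network $\rho'$ with $E(\rho')<E(\rho)$.

We estimate the distance from $\rho$ to $\rho'$. Let $m=|\theta^\delta|^2/2$. Since $J\le T/2$, equations (3.3) and (3.5) give
$$\int|\theta^\delta-\theta|^2d\rho\le2\delta T,\qquad\int|m-1|\,d\rho\le2\delta T .$$
Normalization at most doubles $|\theta^\delta-\theta|$, and it shifts each depth by at most $3\delta T$. Couple the mass $\min\{m,1\}\rho$ with its image in $\rho'$. The remaining fraction of the mass is at most $2\delta$, and $\Omega\times[0,1]$ has diameter at most 3. Hence
$$W_2(\rho,\rho')^2\le8\delta+9\delta^2+18\delta<r^2,$$
a contradiction. So $T\le M+2+2J$, and (3.6) with $\epsilon=\delta/K^2$ gives (c).

**Proof of (a): initialization by the network itself.** When the inputs are dependent, the rotation does not fill the cache. The bound in (c), on the other hand, diverges as $r\to0$. We therefore let the early blocks fill the cache approximately, and repair the error afterwards.

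Define $\epsilon(t)=K^{-2}e^{-7t}$. Fix $0<s<t\le T$, write $\epsilon=\epsilon(t)$, and apply Lemma 3.5 with
$$Z_s=(A(s)+\epsilon I)^{1/2}.$$

*Step 1: writing.* On $[0,s]$, replace $u$ by $u+\sqrt\delta\,Z_s^{-1}\alpha$. No activation changes. The cost increases by
$$\frac\delta2\operatorname{tr}\big(Z_s^{-2}A(s)\big)\le\frac{\delta N}2.$$
The state at depth $s$ is
$$X(s)+\sqrt\delta\,Z_s^{-1}A(s)=X(s)+\sqrt\delta\,(Z_s-\epsilon Z_s^{-1}),$$
and each column of $\epsilon Z_s^{-1}$ has norm at most $\sqrt\epsilon$.

*Step 2: reading.* On $[s,t]$, run the blocks (3.3). Write the state of sample $i$ as
$$X_i+\sqrt\delta\,Z_i+\delta\,\xi_i+\sqrt\delta\,\eta_i,\qquad\xi_i\in V,\quad \eta_i\in V'.$$
Then $\xi_i(s)=0$ and $|\eta_i(s)|\le\sqrt\epsilon$. The pre-activation differs from the one in Lemma 3.5 by $\delta[(1-\delta)a\cdot\xi_i+g\cdot\eta_i]$. The activation is therefore $\alpha_i+\delta e_i$ with $|e_i|\le|\xi_i|+|g|\,|\eta_i|$, and
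$$\dot\xi_i=\int u\,e_i\,d\rho_\tau,\qquad\dot\eta_i=\delta\int g\,e_i\,d\rho_\tau .$$

Since $g$ is bounded independently of $\delta$, so are $\xi_i$ and $\eta_i$. The second equation then gives $|\eta_i|\le\sqrt\epsilon+O(\delta)$. By the Gronwall and Cauchy–Schwarz inequalities,
$$|\xi_i(t)|\le e^t\sqrt{\epsilon\,tJ}+O(\delta).$$

*Step 3: repairing.* At depth $t$, remove the errors $\delta\xi_i(t)$ by Lemma 2.2(1). By Lemma 2.1, the steering constant at $X(t)$ is at most $K(1+t)e^t\le Ke^{2t}$. The repair therefore costs at most
$$\delta Ke^{3t}\sqrt{\epsilon\,tJ}+O(\delta^2)=\delta\sqrt{te^{-t}J}+O(\delta^2)\le\delta\sqrt J+O(\delta^2).$$
Keep the original blocks on $[t,T]$. The output is exactly $\hat y$, so Lemma 3.2 gives
$$t-s\le M+\frac N2+J+\sqrt J. \tag{3.7}$$

*Step 4: choosing the interval.* Let $\mu_1(\tau)\ge\dots\ge\mu_N(\tau)$ be the eigenvalues of $A(\tau)$. They are nondecreasing in $\tau$. Hence so is
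$$k(\tau)=\#\{j:\mu_j(\tau)\ge\epsilon(\tau)\}\in\{0,\dots,N\}.$$

Put $t_n=(9N)^n(M+2\log K)$, and suppose that $T\ge t_{N+1}$. Two consecutive terms $s=t_n$ and $t=t_{n+1}$, with $n\le N$, have the same value $k$. For this pair, $G(t)\preceq\epsilon(t)I+2A(t)$ gives
$$J\le\frac12\sum_{j=1}^N\log\frac{\epsilon(t)+2\mu_j(t)}{\epsilon(t)+\mu_j(s)} .$$
For $j>k$, the ratio is at most 3. For $j\le k$, it is at most $3NM/\epsilon(s)$. Since $3NM\le e^M$,
$$J\le\frac N2\,(M+2\log K+7s)\le4Ns .$$

Also $s\ge M\ge4N$, so $\sqrt J\le Ns$. Now (3.7) gives $t\le3s+5Ns\le8Ns$, whereas $t=9Ns$. This contradiction proves (a). ∎

### 3.3 Discussion of the Unclipped ReLU

Clipping is essential only in Lemma 3.3. Without it, the argument shows that a spurious minimizer must have exponentially large features.

**Corollary 3.6.** *Replace the block by $u\max\{a\cdot x+b,0\}$, with $|(u,a,b)|^2\le2$. Suppose that Assumption 1 holds, $d\ge2N+1$ and $T\ge1$. If $\rho$ is a local minimizer with positive loss and $L=1+\max_{i,t}|X_i(t)|$, then*
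$$T<(9N)^{N+1}\big(4N+\log(3NK^2TL^2)\big).$$

*Proof.* The field is still 1-Lipschitz, and $1+|X_i(t)|\le(1+R)e^t$. The hat functions of Lemma 2.2 are second differences of ReLUs with $|b|\le2R$, and separation from the origin is no longer needed. So the steering constant at depth $t$ is again at most $Ke^{2t}$. Lemmas 3.1 and 3.2 hold with the same proofs, with $b$ in place of $c$.

In (3.3), take the bias $(1-\delta)b$. The new pre-activation again lies between the old one and $\alpha_i$, so the activation is unchanged. In (3.5), $|a|^2$ becomes $|a|^2+b^2=1$. Thus (3.7) holds without the term $M$.

Finally, $\operatorname{tr}A(T)\le NTL^2$. Step 4 therefore applies with $t_0=4N+\log(3NK^2TL^2)$. ∎

## 4 Landscape Analysis of Narrow Networks

We return to the clipped block. The bound in Theorem 3.4(a) depends only on $N$, $R$ and $\Delta$. No bound of this kind exists when there are fewer channels than samples.

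**Theorem 4.1.** *Let $2\le d<N$. There are regular inputs in the unit ball and a number $T_*$ with the following property. For every $T\ge T_*$ there are labels in $[-1,1]$ such that $\min_{\mathcal P_T}E=0$, while $E$ has a local minimizer $\rho^*$ with*
$$E(\rho^*)>\frac{|y|^2}{2N}\ge\frac1{2N}.$$

The minimizer is the network (2.3). The additional samples occupy all the other channels, so that reading from any of them is penalized at first order.

*Proof.* Take $x_1=w$. Take distinct nonzero points $x_2,\dots,x_N$ in the unit ball of $w^\perp$ whose convex hull is a neighborhood of $0$ in $w^\perp$. This is possible because $N-1\ge d$. Writing $a^\perp$ for the projection of $a$ onto $w^\perp$, there is $\gamma\in(0,1]$ such that
$$\max_{i\ge2}a\cdot x_i\ge\gamma|a^\perp|\qquad\text{for all }a. \tag{4.1}$$
Set $y_1=-1$, and $y_i=\beta:=e^{-T}/(2N)$ for $i\ge2$.

The configurations $(-w,\,x_2+\beta w,\dots,x_N+\beta w)$ with $0\le\beta\le1$ form a compact segment of regular configurations. By Lemma 2.2, all of them can be reached within a common depth $T_*$. Hence $\min E=0$ for $T\ge T_*$. The network $\rho^*$ has output $(z_*,0,\dots,0)$, so its loss exceeds $|y|^2/(2N)$.

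It remains to prove local minimality. Let $\varepsilon>0$. By Lemma 2.1, every $\rho$ close enough to $\rho^*$ has
$$X_1=zw+Y,\qquad Y\perp w,\qquad z\ge z_*/2,\qquad|Y|\le\varepsilon\quad\text{on }[0,T].$$
Rescale each block of $\rho$, without changing its vector field, so that $|u|=1$ and $|(a,c)|\le1$. Define
$$q=1+u\cdot w\in[0,2],\qquad b=\sum_{i\ge2}\alpha_i\in[0,N],\qquad Q=\int q\,d\rho,\qquad B=\int b\,d\rho .$$
For $i\ge2$ we have $|X_i(t)-x_i|\le B$. Moreover
$$\sum_{i\ge2}\hat y_i=\int(q-1)\,b\,d\rho\le NQ-B. \tag{4.2}$$

Let $\phi_*=\phi(z_*/2)$ and $C=1/(\gamma\phi_*^2)$. We claim that every block satisfies
$$\frac{\alpha_1}{\phi(z)}\le1+C\varepsilon(b+B). \tag{4.3}$$
This is clear if $\alpha_1\le\phi(z)$. Otherwise $c>\phi_*$, and (4.1) gives
$$b\ge\sigma(\gamma|a^\perp|-B,\ \phi_*)\ge\phi_*(\gamma|a^\perp|-B).$$
Hence $|a^\perp|\le(b+B)/(\gamma\phi_*)$. By (2.2), $\alpha_1\le\phi(z)+\varepsilon|a^\perp|$, and (4.3) follows.

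Let $\Phi$ be a primitive of $1/\phi$. It is concave, and $\Phi(z_*)=\Phi(1)-T$. Therefore
$$\frac{z(T)-z_*}{\phi(z_*)}\ge\Phi(z(T))-\Phi(z_*)=\int\Big(1+(u\cdot w)\frac{\alpha_1}{\phi(z)}\Big)d\rho .$$
If $u\cdot w>0$, the integrand is at least $1\ge q/2$. If $u\cdot w\le0$, it is at least $q-C\varepsilon(b+B)$, by (4.3). Thus
$$\frac{z(T)-z_*}{\phi(z_*)}\ge\frac Q2-C\varepsilon(1+T)B. \tag{4.4}$$

Put $\lambda=(1+z_*)\phi(z_*)$, and note that $\lambda\ge z_*\ge e^{-T}$. The loss is convex in the outputs, so (4.2) and (4.4) give
$$\begin{aligned}N\big(E(\rho)-E(\rho^*)\big)&\ge(1+z_*)(z(T)-z_*)-\beta\sum_{i\ge2}\hat y_i\\&\ge\Big(\frac\lambda2-N\beta\Big)Q+\big(\beta-\lambda C\varepsilon(1+T)\big)B .\end{aligned}$$
The first coefficient is nonnegative by the choice of $\beta$. The second is nonnegative for small $\varepsilon$. ∎

With two channels, no special data are needed.

**Proposition 4.2.** *Let $d=2$, let Assumption 1 hold, and suppose $y_1\ne0$. For an unbounded set of depths $T$, we have $\min_{\mathcal P_T}E=0$ and $E$ has a local minimizer with positive loss.*

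*Proof.* On the open set $\{E<y_1^2/(2N)\}$, the path $X_1$ avoids the origin and ends in the half-plane $\{x:y_1\,w\cdot x>0\}$. Lifting its angle defines a winding class $k\in\mathbb Z$, which is locally constant on this set.

Every class contains a zero-loss network of some depth: rotate the whole configuration the required number of times, and then fit the labels. Let $T_k$ be the infimum of such depths. Since $|\dot X_1|\le|X_1|$, the angular speed is at most 1, so $T_k\to\infty$ as $k\to\infty$.

Let $h=|y_1|/(2\sqrt N)$, let $k$ be large, and let $T\in(T_k-h,T_k)$. Take a zero-loss network of class $k$ and depth less than $T_k+h$, and cut it at depth $T$. Along the discarded part, the features move by less than $2h$. The truncated network therefore has loss below $y_1^2/(2N)$ and is of class $k$.

By compactness of $\mathcal P_T$, the loss attains its minimum over this class. The minimizer is a local minimizer in $\mathcal P_T$, and its loss is positive because $T<T_k$. For large $k$, zero loss is attained in $\mathcal P_T$ in another class. ∎

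In particular, for $N=1$ the condition $d\ge2N+1$ is exactly sharp.

## 5 Discussion and Conclusion

### 5.1 Conclusion

With bounded weights, depth does remove the spurious local minimizers of a mean-field ResNet, provided that the number of channels exceeds twice the number of samples. With fewer channels than samples it need not, even though each layer has infinitely many neurons. The mechanism differs from the first-order one in [18]. A local minimizer with positive loss occupies at most $N+1$ channels, and the remaining channels allow it to compute the same outputs with less depth.

### 5.2 Discussion and Future Work

First, the range $N\le d\le2N$ is open for $d\ge3$. We also do not know whether the bound in Theorem 3.4(a) can be made polynomial in $N$, as the bounds in (b) and (c) are.

Second, the labels in Theorem 4.1 depend on $T$, and the neighborhood provided by its proof shrinks as $T$ grows. It would be interesting to find examples with $d\ge3$ that are as robust as those of Proposition 4.2.

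Third, for the unclipped ReLU we have not excluded local minimizers with exploding features. For smooth activations, Lemma 3.5 needs a substitute, because it uses the identity $\sigma\circ\sigma=\sigma$.

Finally, our results concern the landscape only. By Proposition 2.3, a convergence theorem for training with bounded weights would have to account for the escape from saddle points.
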